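# Learning the Speed/Accuracy Trade-Off from Hits and Misses: Targeted Hand Movements with a Common Log-Concave Accuracy Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hagler's model of Fitts' law, a subject gives each movement the generalized energy that maximizes an expected score combining speed and accuracy. How the subject could find this optimum efficiently was left open. We determine the cost of finding it from hits and misses alone, for an arbitrary sequence of targets. We assume that all targets share one unknown accuracy curve with a log-concave density, that the optimal log-energy is a bounded function of the target from a known class, and that the optimal miss probability lies in a known range $[\alpha,\beta]\subset(0,1/2]$. We construct a procedure whose regret over $N$ movements is at most $C\sqrt{\beta N}+K\mathcal E_N\log^2N$. Here $C$ is an absolute constant, $K$ depends only on $\alpha$ and the bound on the class, and $\mathcal E_N$ is the metric entropy bound for ordinary regression on the class. The costs of searching for the optimum and of generalizing across targets therefore add rather than multiply. For linear laws with $d$ features, the procedure takes $O(d^2)$ operations per movement and its $\sqrt N$ term does not involve $d$. For linear and Hölder classes, when $\alpha\le\beta/3$, the first term is optimal up to an absolute constant and the second up to logarithms and constants depending on the model parameters. Without a common accuracy curve, the additive bound is false.

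## 1 Introduction

Fitts' law relates the duration of a rapid, targeted hand movement to the distance and width of the target. [1, 2] Hagler [3], building on [4], obtains an approximation to this law from a choice made by the subject. The subject picks a constant of the motion, the generalized energy $\Psi$, and a movement scores $\Psi^\kappa$ if it hits the target and zero if it misses. The law emerges when the expected score is maximized. This account needs a way for a subject who does not know the probability of a hit to reach the maximum. Sec. 5.6 of [3] suggests averaging scores separately in each condition, notes that this is inefficient, and leaves better procedures for later work.

We solve this problem using another observation in [3]: at the optimum, the probability of a miss is the same for every target. This remains true for any accuracy curve that the targets share up to a rescaling of $\Psi$. The problem then separates into two parts. Holding the miss probability at a given value across all targets is a regression problem and needs no exploration. Choosing that value needs exploration, but only in one dimension.

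Mathematically, the problem is one of dynamic pricing, with $\Psi^\kappa$ as the price and a hit as a sale. For a single target, regret of order $\sqrt N$ up to logarithms is known under curvature or convexity conditions. [5-7] The closest work with varying targets is that of Shah, Blanchet and Johari [8], who study the same multiplicative model with a linear law. Their regret is $\sqrt N$ times logarithms and a polynomial in the number $d$ of features. They assume independent, identically distributed features, use a grid of size exponential in $d$, and impose a second-order condition on the score where we impose log-concavity.

Neighboring models give other rates. With additive noise, the regret is $O(d\log N)$ for a known, sufficiently regular curve [9] and of order $N^{2/3}$ for an unknown Lipschitz curve. [10] With nonparametric dependence on $d$ features and no common curve, it is of order $N^{(d+2)/(d+4)}$. [11] General reductions from bandit problems to regression give the square root of the *product* of $N$ and the regression cost. [12] A leading term free of $d$ has been obtained for parametric linear demand with random features. [13] We know of no earlier additive bound for an unknown nonparametric curve, an arbitrary class of laws, and an arbitrary sequence of targets.

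Several of our tools are borrowed. Regulating an error rate by unequal upward and downward steps is the staircase method. [14, 15] Using a probability as the decision variable is standard in auction theory. [16] Our three-point search follows [6], with thresholds of the kind used in [17, 18]. The lower bound uses the crossing curves of [19].

We begin by recalling the trade-off (Sec. 2), and then give the learning model and the results (Sec. 3). We show how to hold the miss probability fixed (Sec. 4) and how to find its optimal value (Sec. 5). Longer calculations are in the appendices.

## 2 Fitts' Law & the Speed/Accuracy Trade-Off

In the rapid movement approximation of [3], a movement over a distance $D$ with generalized energy $\Psi$ takes a time:

$$T\propto\left(D^2/\Psi\right)^{1/6}. \tag{1}$$

Let $\Pr(H\mid\Psi)$ be the probability of a hit, $\kappa>0$ the weight the subject gives to speed, and $\Psi_0$ a unit of generalized energy. The subject maximizes the expected score:

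$$(\Psi/\Psi_0)^\kappa\Pr(H\mid\Psi). \tag{2}$$

In [3], $\Pr(H\mid\Psi)=\exp(-\lambda\Psi)$ with $\lambda\propto W^{-2}$ for a target of width $W$. The maximum is then at:

$$\Psi=\kappa/\lambda,\qquad T\propto(D/W)^{1/3},\qquad \Pr(H\mid\Psi)=e^{-\kappa}. \tag{3}$$

We keep the score (2), but the subject will know neither the shape of the accuracy curve nor its dependence on the target. By (1), learning the optimal $\Psi$ for each target is the same as learning the law of movement times.

## 3 Learning Model

*3.1 Terminology & Notation*

We write $x$ for a target, for example $x=(D,W)$, and call $a=\kappa\log(\Psi/\Psi_0)$ the *action*. The letters $C$ and $c$ denote positive absolute constants. The letter $K$ denotes constants that depend only on the parameters $\alpha$ and $B$ below; they may be taken nonincreasing in $\alpha$. All of these may change from line to line.

*3.2 Accuracy Model*

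The subject makes $N\ge3$ movements, or *trials*. On trial $n$ a target $x_n$ is presented, which may depend in any way on the earlier trials. The subject chooses $a_n$ and learns only whether the movement hit. Given everything that has gone before, the probability of a miss is:

$$F\bigl(a_n-g(x_n)\bigr). \tag{4}$$

The *accuracy curve* $F$ and the *law* $g$ are unknown. We make three assumptions.

**(A1)** $F$ is a distribution function with a log-concave density $f$.

**(A2)** The function $r(z)=e^z(1-F(z))$ has a maximum at $z=0$, and $\mu=F(0)$ lies in $[\alpha,\beta]$, where $0<\alpha<\beta\le1/2$.

**(A3)** $g$ belongs to a known class $\mathcal G$ of functions bounded in absolute value by $B\ge2$.

The expected score is $e^{g(x)}r(a-g(x))$. Placing the maximum at zero is thus a normalization that makes $g(x)$ the optimal action and $\mu$ the optimal miss probability. We assume no lower bound on the curvature of $r$.

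The model of [3] has $F(z)=1-\exp(-\kappa e^{z/\kappa})$, $\mu=1-e^{-\kappa}$, and $g=2\kappa\log W+\text{const}$. Assumption (A1) also holds for logistic and probit curves, and for centered Gaussian endpoint errors whose standard deviation is proportional to a positive power of $\Psi$.

*3.3 Cost of Learning*

The *loss* on a trial is the fraction of the best expected score that is given up, and the *regret* is the expected total loss:

$$\ell(z)=1-\frac{r(z)}{r(0)},\qquad R_N=E\sum_{n=1}^N\ell\bigl(a_n-g(x_n)\bigr). \tag{5}$$

Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ in the supremum norm that cover $\mathcal G$. We measure the size of the class by:

$$\mathcal E_N=\log N+\inf_{\varepsilon>0}\left(\log\mathcal N(\varepsilon)+N\varepsilon^2\right). \tag{6}$$

We use two examples.

- The *linear class* has targets $x\in\mathbb R^d$ with $\sum|x_i|\le1$ and laws $g=\theta_0+\sum\theta_ix_i$ with $|\theta_i|\le B/2$. Rescaled features $\log D$ and $\log W$ give power laws for the movement time.
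- The *Hölder class* consists of the functions on $[0,1]^d$ whose Hölder norm of order $s>0$ is at most $B$. Here $\log\mathcal N(\varepsilon)=O(\varepsilon^{-d/s})$, [20] so $\mathcal E_N=O(N^{d/(d+2s)})$.

*3.4 Results*

**Theorem 1.** *There is a procedure, depending only on $\alpha,\beta,\mathcal G,B$ and $N$, such that under (A1)-(A3), for every way of presenting the targets:*

$$R_N\le C\sqrt{\beta N}+K\,\mathcal E_N\log^2N. \tag{7}$$

*For the linear class, there is such a procedure with $O(d^2)$ operations per trial and $R_N\le C\sqrt{\beta N}+Kd\log^3N$.*

If the class is not too large, the subject asymptotically needs no knowledge of $\alpha$ or $\beta$.

**Theorem 2.** *Suppose $\mathcal E_N=O(N^\nu)$ for some $\nu<1/2$. There is a procedure, depending only on $\mathcal G,B$ and $N$, with the following property. Let $F$ be any fixed curve satisfying (A1) for which $r$ has its only maximum at zero and $0<\mu\le1/2$. Then, uniformly over $g\in\mathcal G$ and the presentation of the targets:*

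$$\limsup_{N\to\infty}\frac{R_N}{\sqrt{\mu N}}\le C. \tag{8}$$

Here $\mu N$ is the expected number of misses of a subject who behaves optimally from the start. Theorem 2 covers Lipschitz laws of one variable, and laws of both $D$ and $W$ with Hölder order $s>1$.

**Theorem 3.** *Let $\alpha\le\beta/3$ and $\beta N\ge1$, and let $\mathcal G$ be the linear or the Hölder class. For every procedure:*

*(i) Some instance of (A1)-(A3) with a single target has $R_N\ge c\sqrt{\beta N}$.*

*(ii) Some instance has $R_N\ge c\beta\min(d,N)$ in the linear case. In the Hölder case, for large $N$, some instance has $R_N\ge c_{d,s}\,\beta N^{d/(d+2s)}$, where $c_{d,s}>0$.*

*(iii) In the linear case with $\beta N\ge2d$, if each target may have its own curve satisfying (A1) and (A2), then some instance has $R_N\ge c\sqrt{\beta dN}$.*

## 4 Holding the Miss Probability Fixed

*4.1 The Accuracy Curve*

Let $Q=F^{-1}$. The action $g(x)+Q(v)$ misses with probability $v$, and its loss $L(v)=\ell(Q(v))$ does not depend on the target. We define:

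$$B_1=B+\log(1/\alpha),\qquad \sigma=\alpha/(4B_1). \tag{9}$$

**Lemma 1.** *Under (A1) and (A2), $L$ is convex on $(0,1)$ and $K$-Lipschitz on $[\alpha,\beta]$. For $v\in[\alpha,\beta]$ we have $|Q(v)|\le\log(1/\alpha)$, and for $0<|\xi|\le2B_1$:*

$$\sigma\le\frac{F(Q(v)+\xi)-v}{\xi}\le\frac1\alpha, \tag{10}$$

$$\bigl|\ell(Q(v)+\xi)-L(v)\bigr|\le K\left(\sqrt{L(v)}\,|\xi|+\xi^2\right). \tag{11}$$

We prove this in Appendix 1. Inequality (11) says that an error in the action matters less as $v$ approaches the optimum.

*4.2 Regression Rules*

A *regression rule* is a deterministic rule that predicts a real number $p_n$ from $x_n$ and earlier pairs $(x_i,y_i)$, and then receives a label $y_n$. Our labels will be bounded by $Y=B_1+1/\sigma$.

We say that the rule has *complexity* $\Gamma\ge\log N$ if the following holds. For each $g\in\mathcal G$ and each constant $|q|\le\log(1/\alpha)$, there is a function $\hat g$ with $N\sup|\hat g-g-q|^2\le\Gamma$ such that, on every sequence of at most $N$ pairs with $|y_n|\le Y$:

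$$\sum_n(p_n-y_n)^2-\sum_n\bigl(\hat g(x_n)-y_n\bigr)^2\le\Gamma. \tag{12}$$

We use two standard bounds on the left side of (12). [21, Chs. 3 and 11]

- The exponentially weighted average of $m$ functions with values in $[-Y,Y]$ achieves $8Y^2\log m$ against each of them. We apply it to a cover of $\mathcal G$, shifted by a grid of constants with spacing $N^{-1/2}$. This gives $\Gamma\le K\mathcal E_N$.
- For feature vectors in $\mathbb R^{d+1}$ of squared length at most 2, the Vovk-Azoury-Warmuth rule achieves $\|\theta\|_2^2+(d+1)Y^2\log(1+2N)$ against each linear function $\theta$. It takes $O(d^2)$ operations per trial. With features $(1,x)$, this gives $\Gamma\le Kd\log N$ for the linear class.

*4.3 The Staircase*

A *staircase with set point* $v\in[\alpha,\beta]$ holds its own copy of a regression rule. Given $x_n$, it *proposes* the action $a_n$ obtained by clipping $p_n$ to $[-B_1,B_1]$. If the proposal is executed, the rule receives the label:

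$$y_n=\begin{cases}a_n+v/\sigma&\text{after a hit},\\ a_n-(1-v)/\sigma&\text{after a miss}.\end{cases} \tag{13}$$

Otherwise the rule is left unchanged. The *error* of a proposal, executed or not, is $\xi_n=a_n-g(x_n)-Q(v)$. Since $|g+Q(v)|\le B_1$, we have $|\xi_n|\le2B_1$.

**Lemma 2.** *Start a staircase at any stopping time. Suppose each proposal is executed with a fixed probability of at least $1/3$, independently of the past and of the current target. With probability at least $1-\delta$, the errors of all its proposals satisfy:*

$$\sum_n\xi_n^2\le K\bigl(\Gamma+\log(1/\delta)\bigr). \tag{14}$$

*Proof.* Take $\hat g=g+Q(v)+\iota$ as in Sec. 4.2, so that $\iota^2\le\Gamma/N$. Condition on the past and the current target, and suppose the proposal is executed. Put $u=p-g(x)-Q(v)$.

Then $u=(p-a)+\xi$, and the two summands cannot have opposite signs. By (10) and (13), with $\Lambda=1/(\alpha\sigma)$:

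$$E(p-y)=(p-a)+\frac{F(Q(v)+\xi)-v}{\sigma}=\lambda u\quad\text{for some }\lambda\in[1,\Lambda].$$

This trial contributes $Z=2(u-\iota)(p-y)-(u-\iota)^2$ to the left side of (12). Since $u^2-u\iota\ge-\iota^2/4$:

$$EZ=u^2-\iota^2+2(\lambda-1)(u^2-u\iota)\ge u^2-\Lambda\Gamma/N.$$

The two possible values of $Z$ differ by $2|u-\iota|/\sigma$. Hoeffding's lemma and $|\xi|\le|u|$ give:

$$Ee^{-\sigma^2Z/2}\le\exp\left(-\frac{\sigma^2}{2}EZ+\frac{\sigma^2}{8}(u-\iota)^2\right)\le\exp\left(\frac{\sigma^2\Lambda\Gamma}{N}-\frac{\sigma^2\xi^2}{4}\right).$$

Set $Z=0$ when the proposal is not executed, and average over the decision to execute it. We have $\sigma|\xi|\le1$, and $\frac23+\frac13e^{-t}\le e^{-t/6}$ for $0\le t\le1$. Hence the following is a supermartingale starting at 1:

$$\exp\left(\sigma^2\sum_n\left(\frac{\xi_n^2}{24}-\frac{Z_n}{2}-\frac{\Lambda\Gamma}{N}\right)\right).$$

With probability at least $1-\delta$ it never exceeds $1/\delta$. Since $\sum Z_n\le\Gamma$ by (12), this gives (14). ∎

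*4.4 Discussion*

A subject who knew $\mu$ could run a single staircase with that set point. By (11) and Lemma 2 with $\delta=1/N$, the regret would be at most $K\Gamma$, even with $F$ otherwise unknown. The term $\sqrt{\beta N}$ in (7) is therefore the cost of not knowing this one number.

## 5 Finding the Optimal Miss Probability

*5.1 Search Procedure*

The procedure runs in at most $M=1+\lceil\log N/\log(4/3)\rceil$ *phases*. Each phase has an interval $[v_0,v_4]$ of miss probabilities, initially $[\alpha,\beta]$. It starts three new staircases with set points $v_j=v_0+j(v_4-v_0)/4$ for $j=1,2,3$.

On each trial the staircases propose actions $a^{(1)},a^{(2)},a^{(3)}$. The subject draws $i$ uniformly from $\{1,2,3\}$ and executes $a^{(i)}$. With $s_j=\exp(a^{(j)}-\max_la^{(l)})$, the subject then computes, for $j=1,3$:

$$X^{(j)}=s_2-s_j+O^{(j)},\qquad O^{(j)}=3\cdot1_{\rm miss}\cdot\left(s_j1_{i=j}-s_21_{i=2}\right). \tag{15}$$

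This estimates the score advantage of the middle staircase over staircase $j$. We have $|O^{(j)}|\le3$ and $|X^{(j)}|\le4$.

Let $U_t^{(j)}$ be the sum of $X^{(j)}$ over the first $t$ trials of the phase. The phase ends as soon as one of the two sums reaches:

$$b(t)=4C_0\sqrt{\beta t\log(eN/t)}+4K_0\Gamma\log N. \tag{16}$$

The constants come from Lemma 3 below. If $U^{(1)}$ has reached the threshold, we make a *left cut* and continue with $[v_1,v_4]$. Otherwise we make a *right cut* and continue with $[v_0,v_3]$. If phase $M$ is reached, it continues to the last trial.

*5.2 Accuracy of the Comparisons*

Let $\eta=1/(36M)$. Within a phase, we write:

$$L_j=L(v_j),\qquad \bar L=\max_{1\le j\le3}L_j,\qquad \delta_j=L_j-L_2,\qquad w=r(0)e^{-Q(v_3)}.$$

Since $r(0)\ge r(Q(v_3))$, we have $w\ge1-v_3\ge1/2$. Also $w\le1/\alpha$. Let $V_n$ be the sum of the squared errors of the three proposals on trial $n$.

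**Lemma 3.** *There are an absolute constant $C_0$ and a constant $K_0\ge4$, depending only on $\alpha$ and $B$, with the following property. There are random variables $\Xi_k\ge0$, one for each phase, whose sum $\Xi$ satisfies:*

$$N\,E\,\Xi\le C\left(\sqrt{\beta N}+\log N\right). \tag{17}$$

*With probability at least $1-1/N$, every phase $k$ has $\sum V_n\le K\Gamma$ and, for every $t$ up to its length and $j=1,3$:*

$$\left|U_t^{(j)}-tw\delta_j\right|\le b(t)/4+t\left(\Xi_k+\eta w\bar L\right). \tag{18}$$

We prove this in Appendix 2. A bound using only that $\ell$ is Lipschitz would put a term $\sqrt{t\Gamma}$ in (16), which leads to a product bound on the regret. Inequality (11) replaces that term with one independent of $t$ and a small *relative* error $\eta\bar L$.

*5.3 Proof of Theorem 1*

We work on the event in Lemma 3, whose complement contributes at most 1 to the regret. Let phase $k$ have length $\tau_k$, let $m_k$ be the minimum of $L$ on its interval, and let $\Delta_k=\max(\delta_1,\delta_3)$. By convexity $\Delta_k\ge0$. Extending the chords over $[v_1,v_2]$ and $[v_2,v_3]$ past $v_2$ gives:

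$$L_2\le m_k+2\Delta_k,\qquad \bar L\le m_k+3\Delta_k. \tag{19}$$

By (11), each proposal has loss at most $2\bar L+KV_n$. The total loss is therefore at most:

$$2\sum_k\tau_k(m_k+3\Delta_k)+K\Gamma M. \tag{20}$$

The interval of phase $M$ has length at most $1/N$, so $\tau_M\Delta_M\le K$. It remains to bound the $m_k$, and the $\tau_k\Delta_k$ for $k<M$.

*Clear phases.* Put $\rho_k=2\Xi_k+\eta m_k$, and call a phase $k<M$ *clear* if $\Delta_k>12\rho_k$. Let $y=b(\tau_k)/(\tau_kw)$. For a clear phase, (18) and (19) give:

$$\left|\frac{U^{(j)}_{\tau_k}}{\tau_kw}-\delta_j\right|\le\frac y4+\rho_k+3\eta\Delta_k\le\frac y4+\frac{\Delta_k}{6}. \tag{21}$$

The threshold is nondecreasing on $[1,N]$ and at least 16, and the increments are at most 4. So both sums are at most $\frac54b(\tau_k)$. Hence $\Delta_k\le\frac32y+\frac16\Delta_k$, which gives:

$$\Delta_k\le\tfrac95y,\qquad \tau_k\Delta_k\le4b(\tau_k). \tag{22}$$

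If the sum $U^{(j)}$ causes a cut, then (21) and (22) give:

$$\delta_j\ge\tfrac34y-\tfrac16\Delta_k\ge\tfrac14\Delta_k>0. \tag{23}$$

By convexity, such a cut keeps a minimizer of $L$ on the interval, so $m_{k+1}=m_k$.

*Phases that are not clear.* Every cut keeps $v_2$. For a phase that is not clear, (19) therefore gives:

$$m_{k+1}\le m_k+24\rho_k=(1+24\eta)m_k+48\,\Xi_k.$$

Now $m_1=0$ and $(1+24\eta)^M\le e^{2/3}<2$. So $m_k\le96\,\Xi$ for all $k$, and every phase $k<M$ that is not clear has $\Delta_k\le60\,\Xi$. These terms contribute at most $CN\Xi$ to (20).

*Counting the clear phases.* Consider the height $L(v_0)-m_k$ of the left endpoint. A right cut cannot increase it. A left cut multiplies it by at most $3/4$. This follows from convexity if a minimizer lies in $[v_1,v_4]$; otherwise $L$ is nondecreasing on $[v_1,v_4]$ and the new height is zero.

After a left cut in a clear phase, the height lies in $[\Delta_k/4,\,3\Delta_k]$ by (19) and (23). For any $\Delta>0$, at most 13 clear phases with $\Delta_k\in(\Delta,2\Delta]$ can therefore end in a left cut. The same holds for right cuts, and at most one phase ends without a cut. Thus at most 27 clear phases have $\Delta_k\in(\Delta,2\Delta]$.

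*Summing over the clear phases.* Let $\Delta_*=\sqrt{\beta/N}$. The phases with $\Delta_k\le\Delta_*$ have $\sum\tau_k\Delta_k\le\sqrt{\beta N}$. For the other clear phases we use (22) and the inequality $\log(et)\le2\sqrt t$ for $t\ge1$. Either $\tau_k\Delta_k\le K\Gamma\log N$, or $\tau_k\Delta_k\le C\beta^{1/2}(\tau_kN)^{1/4}$. The second case rearranges to:

$$\tau_k\Delta_k\le C\sqrt{\beta N}\,(\Delta_*/\Delta_k)^{1/3}.$$

By the count above, summing over the ranges $(2^l\Delta_*,2^{l+1}\Delta_*]$ gives a convergent geometric series. The clear phases thus contribute at most $C\sqrt{\beta N}+KM\Gamma\log N$.

Inserting these bounds in (20) and using (17), we obtain:

$$R_N\le C\sqrt{\beta N}+K\Gamma\log^2N. \tag{24}$$

The two regression rules of Sec. 4.2 give the two statements of Theorem 1. ∎

We prove Theorem 2 in Appendix 3 and Theorem 3 in Appendix 4.

*5.4 Discussion*

Under the assumptions of Theorem 2, the subject learns the law of movement times while performing the task. The function $r$ is log-concave with a single maximum, so $\ell$ is bounded away from zero outside any neighborhood of the origin. By (1), the movement time is then within any fixed percentage of its optimal value on all but $O(\sqrt N)$ trials in expectation. For the accuracy model of [3] with $\kappa\le\log2$, the optimal value is given by the cube-root law in (3).

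Theorem 3(iii) shows what the common accuracy curve contributes. Any method that remains valid when each of $d$ conditions has its own curve, such as sampling the conditions separately, has worst-case regret at least of order $\sqrt{\beta dN}$ in that larger model. With a common curve, the cost of exploration is paid once for all targets.

These results describe what hits and misses make possible; they do not show that people use this procedure. We have not optimized the constants, and the second term in (7) may dominate over the length of a laboratory session. We have also taken $F$ and $g$ to be fixed, which excludes fatigue and changes in the underlying motor accuracy.

## Appendix 1

We prove Lemma 1. Let $I(v)=f(Q(v))$, so that $Q'=1/I$. Almost everywhere $I'=(\log f)'\circ Q$, so $I$ is positive and concave on $(0,1)$. Since $0<\mu<1$, the origin is interior to the support of $f$, and $r'(0)=0$ gives $I(\mu)=1-\mu$.

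By concavity and positivity, $I$ lies between the two lines joining $(\mu,1-\mu)$ to $(0,0)$ and to $(1,0)$. As $\alpha\le\mu\le1/2$:

$$\min(v,1-v)\le I(v)\le1/\alpha. \tag{25}$$

Moreover, $h=I/(1-v)$ is at most 1 for $v\le\mu$ and at least 1 for $v\ge\mu$. Integrating $Q'=1/I$ from $\mu$ gives $|Q(v)|\le\log(1/\alpha)$ on $[\alpha,\beta]$.

*Convexity.* The function $P(v)=r(Q(v))=(1-v)e^{Q(v)}$ has a locally Lipschitz derivative, and:

$$P'=e^Q\left(\frac1h-1\right),\qquad P''=\frac{(1-v)e^Q}{I^2}\left(1-2h-I'\right)\quad\text{a.e.}$$

For $v\ge\mu$, concavity and positivity give $I'\ge-h\ge1-2h$. For $v<\mu$, we use $1-\mu\ge\mu-v$ to find:

$$I'(v)\ge\frac{I(\mu)-I(v)}{\mu-v}=(1-h)\frac{1-\mu}{\mu-v}-h\ge1-2h.$$

Hence $P$ is concave and $L=1-P/(1-\mu)$ is convex. The formula for $P'$ and (25) give the Lipschitz bound.

*Inequality (10).* The upper bound is $f\le1/\alpha$. On $[\alpha/2,3/4]$ we have $I\ge\alpha/2$, and $v$ is at least $\alpha/2$ from each end of this interval. Therefore:

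$$|F(Q(v)+\xi)-v|\ge\tfrac\alpha2\min(|\xi|,1)\ge\sigma|\xi|.$$

*Inequality (11).* Let $z=Q(v)$ and $t_0=\alpha^2/2$. On $[z-t_0,z+t_0]$, $F$ stays in $[\alpha/2,3/4]$, where the bounded concave function $I$ is $K$-Lipschitz. So $f=I\circ F$ and $\ell'$ are $K$-Lipschitz on this neighborhood of $z$.

A downhill step of length $t_0\sqrt{\ell(z)}\le t_0$ cannot make $\ell$ negative:

$$0\le\ell(z)-|\ell'(z)|\,t_0\sqrt{\ell(z)}+Kt_0^2\,\ell(z).$$

Thus $|\ell'(z)|\le K\sqrt{\ell(z)}$. This also holds when $\ell(z)=0$, because $z$ is then a minimum. Taylor's formula gives (11) for $|\xi|\le t_0$. For larger $|\xi|$, the left side of (11) is at most $1\le\xi^2/t_0^2$. ∎

## Appendix 2

We prove Lemma 3. The argument applies to any stopping rule for the phases, so $C_0$ and $K_0$ do not depend on the threshold. Lemma 2 with $\delta=1/(3MN)$ shows that, with probability at least $1-1/N$, every phase has $\sum V_n\le K\Gamma$.

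*Bias.* Let $E_n$ denote expectation given the past and $x_n$. Put $z_j=a^{(j)}-g(x_n)$, and write $\max_jz_j=Q(v_3)+\bar\xi$. Then $|\bar\xi|\le\min(\sqrt{V_n},2B_1)$. From (15):

$$E_nX^{(j)}=s_2\bigl(1-F(z_2)\bigr)-s_j\bigl(1-F(z_j)\bigr)=we^{-\bar\xi}\bigl(\ell(z_j)-\ell(z_2)\bigr).$$

We use (11), together with $|e^{-\bar\xi}-1|\le K\sqrt{V_n}$ and $|\delta_j|\le\bar L\le\sqrt{\bar L}$, to obtain:

$$\left|E_nX^{(j)}-w\delta_j\right|\le K\left(\sqrt{\bar LV_n}+V_n\right)\le\eta w\bar L+KV_n/\eta. \tag{26}$$

*Noise.* The noise is $G_n^{(j)}=X^{(j)}-E_nX^{(j)}=O^{(j)}-E_nO^{(j)}$. By (10), $F(z_j)\le\beta+\sqrt{V_n}/\alpha\le2\beta+KV_n$. Hence:

$$S_n^{(j)}:=E_n\bigl(O^{(j)}\bigr)^2\le3\bigl(F(z_j)+F(z_2)\bigr)\le12\beta+KV_n. \tag{27}$$

For $0<\lambda\le1/3$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives:

$$E_n\exp\left(\pm\lambda G_n^{(j)}-\lambda^2S_n^{(j)}\right)\le1. \tag{28}$$

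A *block* is a set of trials $\{lq+1,\dots,(l+1)q\}\subset\{1,\dots,N\}$, where $l\ge0$ is an integer and the size $q$ is a power of two. For a block $A$ of size $q$, put $u_q=2\log(eN/q)$ and $\lambda_q=\min\bigl(1/3,\sqrt{u_q/(\beta q)}\bigr)$, and define:

$$\zeta_A=\sum_{j=1,3}\ \sum_\pm\left(\sum_{n\in A}\left(\pm G_n^{(j)}-\lambda_qS_n^{(j)}\right)-\frac{u_q}{\lambda_q}\right)_+.$$

By (28), each of the four terms exceeds $t>0$ with probability at most $e^{-u_q-\lambda_qt}$. Therefore:

$$E\zeta_A\le4e^{-u_q}/\lambda_q\le4(q/N)^2\left(3+\sqrt{\beta q}\right).$$

Let $\Xi_k$ be the sum of $\zeta_A/|A|$ over the blocks contained in phase $k$. Each block is contained in at most one phase, and there are at most $N/q$ blocks of size $q$. Thus:

$$E\,\Xi\le\frac4N\sum_q\left(3+\sqrt{\beta q}\right),$$

where the sum is over powers of two up to $N$. This proves (17).

The first $t$ trials of phase $k$ form a disjoint union of blocks, with at most two of each size $q\le t$. We have $12\beta q\lambda_q+u_q/\lambda_q\le13\sqrt{\beta qu_q}+3u_q$ and $u_q\le2\log(eN/t)\,(1+\log(t/q))$. Summing over these blocks and using (27) gives:

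$$\left|\sum_nG_n^{(j)}\right|\le C_0\sqrt{\beta t\log(eN/t)}+C\log^2N+K\sum_nV_n+t\,\Xi_k. \tag{29}$$

We add the sum of (26) to (29). Since $\sum V_n\le K\Gamma$, $1/\eta\le C\log N$ and $\Gamma\ge\log N$, we obtain (18) for a suitable $K_0$. ∎

## Appendix 3

We prove Theorem 2 by adding a preliminary search. Choose $\alpha_N\to0$ so slowly that the constants $K$ used in this search are $O(\log N)$. For large $N$, $\mu\in[\alpha_N,1/2]$.

Starting from this interval, run $M$ phases of fixed length $t=\lceil\sqrt N/\log^2N\rceil$. After each, make a left cut if $U_t^{(1)}\ge U_t^{(3)}$ and a right cut otherwise. This takes $o(\sqrt N)$ trials.

Apply Lemma 2, the first inequality in (26), the Cauchy-Schwarz inequality, and Azuma's inequality. With probability at least $1-2/N$, every phase satisfies:

$$\left|\frac{U_t^{(j)}}{tw}-\delta_j\right|\le\rho:=K\left(\sqrt{\frac\Gamma t}+\frac\Gamma t\right)+C\sqrt{\frac{\log N}{t}}.$$

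Since $\Gamma\le K\mathcal E_N$ and $\nu<1/2$, we have $M\rho\to0$.

At a left cut, $L_3-L_1\le2\rho$. Convexity then gives $L\ge L_1-\rho$ on the discarded quarter, so the minimum over the interval rises by at most $\rho$. Right cuts are symmetric. The midpoint $\hat v$ of the final interval therefore has $L(\hat v)\le M\rho+K/N\to0$. As $L$ is convex with its only zero at $\mu$, we have $\mu/2\le\hat v\le2\mu$ for large $N$.

On the remaining trials, use the procedure of Theorem 1 with $\alpha=\hat v/2$ and $\beta=\min(2\hat v,1/2)$. On the event above, $\mu/4\le\alpha\le\mu\le\beta\le4\mu$. The regret is thus at most $C\sqrt{\mu N}+o(\sqrt N)$. ∎

## Appendix 4

We prove Theorem 3. Let $\varphi(t)=e^t-1-t$. We use $\varphi(t)\ge t^2/2$ for $t\ge0$, and $e^tt^2/2\le\varphi(t)\le t^2/2$ for $t\le0$.

*Two alternatives per target.* We present each of $k$ targets $n=\lfloor N/k\rfloor$ times and ignore the remaining trials. Each target has two alternatives, 0 and 1, and all $2^k$ combinations are allowed. Suppose some threshold divides the actions so that those on one side have loss at least $\Delta$ under alternative 0, and those on the other side have loss at least $\Delta$ under alternative 1.

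Fix one target and the alternatives at all the others. Let $R^0$ and $R^1$ be the regrets on this target, and let $\mathrm{KL}$ be the relative entropy of the whole history under alternative 0 with respect to alternative 1. The Bretagnolle-Huber inequality states that $\Pr_0(A)+\Pr_1(A^c)\ge\frac12e^{-\mathrm{KL}}$ for any event $A$. [22, Thm. 14.2] Taking $A$ to be the event that at least half the actions on this target fall on the first side gives:

$$R^0+R^1\ge\tfrac14n\Delta\,e^{-\mathrm{KL}}. \tag{30}$$

If $R^0+R^1\ge R_*$ in every such comparison, averaging over the $2^k$ combinations gives an instance with regret at least $kR_*/2$.

By the chain rule, $\mathrm{KL}$ is the expectation under alternative 0 of the sum of the relative entropies of the trials on this target. If the hit probabilities on a trial are $e^{-H_0}$ and $e^{-H_1}$, its relative entropy is at most:

$$\min(1,H_0)\,\varphi\bigl(\log(H_1/H_0)\bigr). \tag{31}$$

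This follows from data processing. A hit can be represented both as an exponential variable of rate $H_i$ exceeding 1 and as a Poisson variable of mean $H_i$ being zero.

*Parts (i) and (iii).* For (i), take $k=1$ and constant laws. For (iii), take $k=d$ and the unit vectors as targets. In both cases $\beta n\ge1$. Put $\delta=(\beta n)^{-1/4}$, $\gamma=1+\delta$ and $t=a/\beta$, and define:

$$H_0=\beta e^t,\qquad H_1=\begin{cases}\beta e^{\gamma t},&t\le0,\\ \beta\left(1+\gamma(e^t-1)\right),&t\ge0.\end{cases}$$

Each $H_i$ is convex in $a$ with a log-concave derivative, so the densities $H_i'e^{-H_i}$ are log-concave. The optima are at $t=0$ and at $t_1=-(\log\gamma)/\gamma\in[-1,-\delta/3]$, so the corresponding laws lie in $\mathcal G$. The optimal miss probabilities are $1-e^{-\beta}$ and $1-e^{-\beta/\gamma}$, both in $[\beta/3,\beta]$.

Under alternative 0, the loss is $\ell_0=1-e^{-\beta\varphi(t)}$. Under alternative 1, it equals $1-\exp(-(\beta/\gamma)\varphi(\gamma(t-t_1)))$ for $t\le0$ and is increasing for all $t\ge t_1$. The threshold $t_1/2$ therefore allows $\Delta=\beta\delta^2/200$.

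For $t\le0$, (31) is at most $\beta\delta^2e^tt^2/2$. For $t\ge0$, we have $H_1/H_0=1+\delta(1-e^{-t})$, so (31) is at most $\min(1,\beta e^t)\,\delta^2(1-e^{-t})^2/2$. In this second case we use $e^t(1-e^{-t})^2=\varphi(t)+\varphi(-t)\le2\varphi(t)$. In both cases, (31) is at most:

$$\delta^2\min\bigl(1,\beta\varphi(t)\bigr)\le2\delta^2\ell_0.$$

Thus $\mathrm{KL}\le2\delta^2R^0$, and (30) becomes:

$$R^0+R^1\ge\frac{\sqrt{\beta n}}{800}\exp\left(-\frac{2R^0}{\sqrt{\beta n}}\right).$$

Whether or not $R^0\le\sqrt{\beta n}$, it follows that $R^0+R^1\ge c\sqrt{\beta n}$. Some instance therefore has regret at least $c\sqrt{\beta kN}$.

*Part (ii).* Let $k\le N$ and $\varepsilon=(\beta/2)\sqrt{k/N}$. Use the common curve $F(z)=1-\exp(-\beta e^{z/\beta})$ and the alternatives $g(x)=\pm\varepsilon$. The threshold zero allows $\Delta=\varepsilon^2/(8\beta)$. By (31), $\mathrm{KL}\le n(2\varepsilon/\beta)^2\le1$. So (30) gives $R^0+R^1\ge c\beta$, and some instance has regret at least $c\beta k$.

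It remains to realize all sign patterns within $\mathcal G$. In the linear class, take $k=\min(d,N)$ unit vectors as targets. In the Hölder class, divide $[0,1]^d$ into $k=q^d$ equal cubes, take their centers as targets, and place a smooth bump of height $\pm\varepsilon$ inside each cube. These functions lie in the class when $\varepsilon q^s$ is below a constant depending on $d$ and $s$. This holds for $q=\lfloor c'N^{1/(d+2s)}\rfloor$ with a sufficiently small $c'=c'(d,s)>0$. ∎
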